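# Sharp transfer of learning exponents from i.i.d. to geometrically beta-mixing observations for least squares Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometrically beta-mixing samples are often regarded as equivalent to i.i.d. samples up to logarithmic factors. We show that this fails for Tikhonov regularization on an individual learning problem, and we determine the worst-case loss in the learning exponent. We consider the least squares loss with an arbitrary Mercer kernel, bounded outputs, and conditional variance bounded away from zero. Suppose the optimally tuned algorithm has i.i.d. rate $O(m^{-a})$ with $2/3<a\le1$. After retuning and projection onto the output range, it attains the rate $m^{-(3a-1)/(1+a)}$, up to logarithms, for every stationary geometrically beta-mixing sequence with the same marginal. For each $a\in(2/3,1)$ we construct a problem on which this exponent cannot be improved. At $a=2/3$ the guarantee disappears: the error can decay arbitrarily slowly along a subsequence of sample sizes, for all regularization parameters simultaneously. Both constructions use a uniformly ergodic Markov chain with i.i.d. noise.

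## 1. Introduction

Training data often come from a time series or a Markov chain, and much work has gone into extending the theory of regularization to such data. Xu and Chen (2008) and Sun and Wu (2010) obtained rates for regularized least squares under strong mixing. Zou et al. (2011) analyzed Tikhonov regularization with $m$ geometrically $\beta$-mixing observations, using an effective number of observations of order $\sqrt m$. Merlevède et al. (2009) proved Bernstein inequalities that lose only logarithmic factors. Hang et al. (2016) derived oracle inequalities from Bernstein-type bounds. Sun and Lin (2020) and Kachaiev et al. (2026) recovered the i.i.d. exponents of kernel ridge regression under source and capacity conditions. Ziemann et al. (2024) removed the mixing time from the leading term under a norm equivalence condition.

Zou et al. (2011) closed by asking how the generalization ability of Tikhonov regularization essentially differs between i.i.d. and geometrically $\beta$-mixing samples. The later results suggest that there is little difference. However, they compare upper bounds over classes of regular problems. They do not say what happens to a given problem that the algorithm learns quickly from i.i.d. samples.

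We answer this question, at the level of exponents, for least squares with a Mercer kernel. We assume bounded outputs and conditional variance bounded below, and impose no source, capacity or eigenfunction condition. Suppose that the optimally tuned algorithm has i.i.d. rate $O(m^{-a})$. Then the exponent that can be guaranteed for the tuned and projected algorithm under geometric $\beta$-mixing is exactly

$$
\frac{3a-1}{1+a}\quad\text{if } \tfrac23<a<1,\qquad\qquad 0\quad\text{if } 0<a\le\tfrac23 .
$$

The guaranteed exponent thus jumps from $0$ to $3/5$ at $a=2/3$, and it stays below $a$ for all $a<1$.

The proof rests on two observations. First, independent noise costs only the variance of the estimator, whereas dependent noise can cost its average leverage, which may be much larger. Second, the leverage at one sample size is controlled by the variances at all larger sample sizes, through a series that converges when $a>2/3$.

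The mechanism in our examples has precedents. Feedback from the noise to later inputs biases least squares with many regressors (Nickell, 1981; Mikusheva and Sølvsten, 2023), and informative cluster sizes have a similar effect (Hoffman et al., 2001). Small variance together with large leverage underlies benign overfitting (Bartlett et al., 2020). Nakakita and Imaizumi (2025) and Atanasov et al. (2024) studied overparameterized regression with linearly correlated samples. Our upper bound also uses the saturation of Tikhonov regularization (see Li et al., 2023). To our knowledge, neither the transfer theorem for arbitrary kernels nor the threshold $2/3$ has appeared before.

Section 2 fixes the notation. Section 3 proves inequalities for independent samples, and Section 4 turns them into error bounds under mixing. Section 5 gives the matching lower bounds, and Section 6 concludes.

## 2. Preliminaries

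Let $X$ be a compact metric space and let $\{z_i=(x_i,y_i)\}_{i\in\mathbb Z}$ be a stationary sequence with marginal $\rho$. Write $\rho_X$ for the law of $x$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=E[y\mid x]$.

**Definition 1.** The coefficient $\beta(k)$ is the total variation distance between the joint law of $(z_i)_{i\le0}$ and $(z_i)_{i\ge k}$ and the product of their laws.

**Assumption 1.** For some $\mu>0$ and $0<\alpha<1$, we have $\beta(k)\le\mu\alpha^k$ for all $k\ge1$.

**Assumption 2.** Almost surely, $|y|\le M$ and $\operatorname{Var}(y\mid x)\ge\sigma^2>0$.

Let $K$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. For $S=(z_1,\dots,z_m)$ and $\lambda>0$, Tikhonov regularization returns

$$
f_{S,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}
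$$

The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$. The projection $\pi f=\max\{-M,\min\{f,M\}\}$ does not increase it.

**Definition 2.** The problem $(K,\rho)$ has *i.i.d. exponent* $a$ if $\inf_{\lambda>0}E\|f_{S,\lambda}-f_\rho\|_\rho^2=O(m^{-a})$ for $S\sim\rho^m$.

For independent inputs $x_1,\dots,x_n$ and $s>0$, let $G_n=(K(x_i,x_j))_{i,j\le n}$ and put

$$
T_n=\sum_{i\le n}K_{x_i}\otimes K_{x_i},\qquad H=G_n(G_n+s)^{-1},\qquad w(x)=(G_n+s)^{-1}(K(x_i,x))_{i\le n}.
$$

With $s=n\lambda$, the estimator (1) is $\sum_iw_i(\cdot)y_i$. Its noiseless version is $\bar f=\sum_iw_i(\cdot)f_\rho(x_i)$. The residuals $r_i=f_\rho(x_i)-\bar f(x_i)$ satisfy $s\bar f=\sum_ir_iK_{x_i}$.

**Definition 3.** The *bias*, *variance* and *average leverage* are

$$
B(n,s)=E\|\bar f-f_\rho\|_\rho^2,\qquad V(n,s)=E\int|w|^2d\rho_X,\qquad h(n,s)=\frac1nE\operatorname{tr}H .
$$

Diagonalizing $G_n$ shows that $V(n,s)$ is nonincreasing in $s$ and $s\,h(n,s)$ is nondecreasing in $s$. Under Assumption 2, an i.i.d. sample of size $n$ satisfies

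$$
E\|f_{S,\lambda}-f_\rho\|_\rho^2\ge B(n,n\lambda)+\sigma^2V(n,n\lambda).\tag{2}
$$

The operator $Lu=\int u(x)K_x\,d\rho_X$ is of trace class on $L^2(\rho_X)$, and $\langle Lu,g\rangle_K=\langle u,g\rangle_\rho$.

**Definition 4.** We use three regularization errors:

$$
D(\lambda)=\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\},\qquad
A(\lambda)=\min_{u}\{\|Lu-f_\rho\|_\rho^2+\lambda^2\|u\|_\rho^2\},
$$

$$
D_n(\lambda)=\inf_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+n\lambda^2E\langle f,(T_n+n\lambda)^{-1}f\rangle_K\big\}\le D(\lambda).
$$

The functions $A$ and $D$ are continuous and nondecreasing, and tend to $\|f_\rho\|_\rho^2$ as $\lambda\to\infty$. The ratios $A(\lambda)/\lambda^2$ and $D(\lambda)/\lambda$ are nonincreasing.

Finally, for $2/3<a\le1$ put

$$
\varphi=\frac{3a-1}{1+a}=a-\frac{(1-a)^2}{1+a}.
$$

For $Q\ge1$, the numbers $\delta=Q^{-\varphi}$ and $N=\delta Q^2\ge Q$ satisfy

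$$
N^{1-a}=\delta^2Q^{1+a},\qquad N^{1-2a}=\delta^{2-a}Q^{1-a},\qquad N^{-a}\le\delta^{2-a},\qquad \delta\le N^{1-2a}.\tag{3}
$$

The equalities follow from $\delta^{1+a}=Q^{1-3a}$. The inequalities follow from the second equality, because $N\ge Q\ge1/\delta$.

The letter $C$ denotes constants that may change from line to line.

## 3. Inequalities for independent samples

The results of this section hold for every Mercer kernel and every $\rho$ with bounded outputs. We begin with the effect of adding one point. Such updates are familiar from the study of Gaussian process learning curves (Sollich and Halees, 2002).

**Lemma 1.** *For all $n\ge1$ and $s>0$,*

$$
h(n,s)-h(n+1,s)\le V(n,s)/n,\qquad E|r|^2\le6nB(n,s).
$$

**Proof.** Add an independent input $x_0$. Let $H'$ and $r'$ be the matrix $H$ and the residual vector of the enlarged sample, and put $\Theta=I-H'=s(G_{n+1}+s)^{-1}$. Block inversion gives

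$$
w_i(x_0)=-\Theta_{i0}/\Theta_{00},\qquad H_{ii}-H'_{ii}=\Theta_{i0}^2/\Theta_{00}\qquad(1\le i\le n).
$$

Hence $\sum_{i=1}^n(H_{ii}-H'_{ii})=\Theta_{00}|w(x_0)|^2\le|w(x_0)|^2$. Taking expectations and using exchangeability proves the first inequality.

Put $e=f_\rho(x_0)-\bar f(x_0)$ and extend $r$ by $r_0=0$. Then $r'=r+e\,\Theta_{\cdot0}$, as one checks by multiplying by $G_{n+1}+s$. Therefore $|r'_0|\le|e|$ and $|r|\le|r'|+|e|$. Since $Ee^2=B(n,s)$, exchangeability gives $E|r'|^2\le(n+1)B(n,s)$. Thus $E|r|^2\le2(n+2)B(n,s)$. ∎

The next theorem bounds the leverage by the variances at larger sample sizes.

**Theorem 1.** *Let $0<b\le1$, $a+b>1$, $\tau>0$ and $t_k=\tau k^{1-b}$. If $V(k,t_k)\le C_0k^{-a}$ for all $k\ge n$, then $h(n,t_n)\le CC_0n^{-a}$, where $C$ depends only on $a+b$.*

**Proof.** By Lemma 1 and the monotonicity of $s\,h(k+1,s)$,

$$
t_kh(k,t_k)\le t_{k+1}h(k+1,t_{k+1})+C_0\tau k^{-a-b}.\tag{4}
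$$

Let $\theta_j$ be the eigenvalues of $L$ and put $\lambda=t_k/k$. The map $T\mapsto\operatorname{tr}T(T+t_k)^{-1}$ is concave, so

$$
t_kh(k,t_k)\le\sum_j\frac{\lambda\theta_j}{\theta_j+\lambda}.
$$

This tends to zero as $k\to\infty$, because $\lambda\to0$ and $\sum_j\theta_j<\infty$. Summing (4) over $k\ge n$ gives $t_nh(n,t_n)\le CC_0\tau n^{1-a-b}$. ∎

We also need to carry a leverage bound from one sample size and parameter to another.

**Theorem 2.** *For all integers $n,k\ge1$ and all $s,t>0$,*

$$
h(n,s)\le\Big(\frac{2k\,h(k,t)\,V(n,s)}{n}\Big)^{1/2}+\Big(1+\frac{2t}s\Big)h(k,t).
$$

**Proof.** Put $R=(T_{n-1}+s)^{-1}$, $\Gamma(x,x')=\langle K_x,RK_{x'}\rangle_K$ and $q(x)=\Gamma(x,x)$. The Sherman–Morrison formula gives

$$
H_{nn}=\frac{q(x_n)}{1+q(x_n)},\qquad w_n(x)=\frac{\Gamma(x,x_n)}{1+q(x_n)}.\tag{5}
$$

Let $\psi_x=(1+q(x))^{-1/2}R^{1/2}K_x$ and $\Sigma=\int\psi_x\otimes\psi_x\,d\rho_X$. Then $\|\psi_x\|_K\le1$ and $E\operatorname{tr}\Sigma=h(n,s)$. By the symmetry of $\Gamma$ and the arithmetic–geometric mean inequality,

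$$
E\|\Sigma\|_{HS}^2=E\iint\frac{\Gamma(x,x')^2}{(1+q(x))(1+q(x'))}\le E\iint\frac{\Gamma(x,x')^2}{(1+q(x'))^2}=\frac{V(n,s)}n,\tag{6}
$$

where the integrals are with respect to $\rho_X\times\rho_X$.

Let $F\subset\mathcal H_K$ be a subspace of finite dimension $d$. Split the trace of $\Sigma$ along $R^{1/2}F$ and its orthogonal complement. Since $\|R\|\le1/s$, we get

$$
\operatorname{tr}\Sigma\le\sqrt d\,\|\Sigma\|_{HS}+\int\min\{1,\operatorname{dist}(K_x,F)^2/s\}\,d\rho_X.\tag{7}
$$

Take an independent copy $T'$ of $T_{k-1}$, and let $F$ be spanned by its eigenvectors with eigenvalue at least $t$. Then $d\le2\operatorname{tr}T'(T'+t)^{-1}$. This trace increases when a point is added, so $Ed\le2k\,h(k,t)$.

With $q'(x)=\langle K_x,(T'+t)^{-1}K_x\rangle_K$ we have $\operatorname{dist}(K_x,F)^2\le2tq'(x)$, and

$$
\min\{1,2tq'/s\}\le(1+2t/s)\,\frac{q'}{1+q'}.
$$

By (5), $E\int q'/(1+q')\,d\rho_X=h(k,t)$. Take expectations in (7) and use (6) with the Cauchy–Schwarz inequality. ∎

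It remains to relate the bias to the regularization errors.

**Proposition 1.** *For all $\lambda,t>0$ and $1\le k\le n$:*

*(i) $A(\lambda)\le7B(n,n\lambda)$.*

*(ii) $D_n(\lambda)\le4B(n,n\lambda)$.*

*(iii) $D_n(\lambda)\le3(1+kV(k,t))A(\lambda)+(A(\lambda)B(k,t))^{1/2}$.*

**Proof.** Put $s=n\lambda$. By the Cauchy–Schwarz inequality,

$$
f=\sum_{i\le n}c_iK_{x_i}+g\quad\Longrightarrow\quad\langle f,(T_n+s)^{-1}f\rangle_K\le|c|^2+\|g\|_K^2/s.\tag{8}
$$

(i) Write $B=B(n,s)$ and $f_0=E\bar f$. Jensen's inequality gives $\|f_0-f_\rho\|_\rho^2\le B$. Also $f_0=Lu$ with $\lambda u(x)=E[r_1\mid x_1=x]$, and $\lambda^2\|u\|_\rho^2\le6B$ by Lemma 1.

(ii) Keep this $f_0$ and put $c=r/s$. Since $\bar f(x_i)=f_\rho(x_i)-sc_i$,

$$
E\|\bar f-f_0\|_K^2=E\langle\bar f,\bar f-f_0\rangle_K=E\sum_ic_i(f_\rho-f_0)(x_i)-sE|c|^2 .
$$

Apply (8) to $f_0=\bar f+(f_0-\bar f)$. With Lemma 1 this gives

$$
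n\lambda^2E\langle f_0,(T_n+s)^{-1}f_0\rangle_K\le\frac1nE\sum_ir_i(f_\rho-f_0)(x_i)\le\sqrt6\,B .
$$

(iii) Now write $A=A(\lambda)$, $B=B(k,t)$ and $V=V(k,t)$. Let $u$ attain $A$, and put $f_0=Lu$ and $e=f_0-f_\rho$. For $k$ inputs and parameter $t$, let

$$
g=T_k(T_k+t)^{-1}f_0=\sum_{i\le k}w_i(\cdot)f_0(x_i)=\sum_{i\le k}c_iK_{x_i}.
$$

Here $c=\int w\,u\,d\rho_X$, so $E|c|^2\le V\|u\|_\rho^2$. Since $0\preceq t(T_k+t)^{-1}\preceq I$,

$$
\|f_0-g\|_K^2\le\langle f_0-g,f_0\rangle_K=\langle f_0-g,u\rangle_\rho .
$$

Moreover $f_0-g=e+(f_\rho-\bar f)-\sum_iw_i(\cdot)e(x_i)$. Hence

$$
E\|f_0-g\|_K^2\le\|u\|_\rho\big(\sqrt A+\sqrt B+\sqrt{kVA}\big).
$$

The $n$ inputs contain $\lfloor n/k\rfloor\ge n/(2k)$ disjoint groups of size $k$. Average the identity $f_0=g+(f_0-g)$ over these groups and apply (8). Since $\lambda\|u\|_\rho\le\sqrt A$, we obtain

$$
n\lambda^2E\langle f_0,(T_n+s)^{-1}f_0\rangle_K\le2kVA+A+\sqrt{AB}+A\sqrt{kV}.
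$$

Adding $\|e\|_\rho^2\le A$ proves (iii). ∎

## 4. Error bounds for geometrically beta-mixing observations

We use two known results.

**Lemma 2** (Yu, 1994; Vidyasagar, 2003). *If $k$ indices are at least $\ell$ apart, the law of the corresponding observations is within total variation distance $(k-1)\beta(\ell)$ of $\rho^k$.*

**Lemma 3** (Minsker, 2017; Tropp, 2015, Theorem 7.7.1). *Let $Y$ be a sum of independent centered symmetric random matrices, each with largest eigenvalue at most $1$. Suppose $EY^2\preceq\mathcal V$, and put $v=\|\mathcal V\|$. For $t\ge\sqrt v+1/3$,*

$$
\operatorname{Prob}\{\lambda_{\max}(Y)\ge t\}\le\frac{4\operatorname{tr}\mathcal V}{v}\exp\Big(\frac{-t^2/2}{v+t/3}\Big).
$$

The next lemma passes from empirical norms to population norms. The device of downweighting points of high leverage is in the spirit of Cohen et al. (2015).

**Lemma 4.** *Let $x_1,\dots,x_{\ell n}$ be independent with law $\rho_X$, and let $s>0$. With probability at least $1-8ne^{-\ell/10}$, every $g\in\mathcal H_K$ satisfies*

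$$
\int\min\{g^2,4M^2\}\,d\rho_X\le\frac2{\ell n}\Big(\sum_{i\le\ell n}g(x_i)^2+\ell s\|g\|_K^2\Big)+8M^2h(n,s).
$$

**Proof.** For measurable $\omega:X\to(0,1]$ put

$$
L_\omega=\int\omega(x)K_x\otimes K_x\,d\rho_X,\qquad q_\omega(x)=\langle K_x,(nL_\omega+s)^{-1}K_x\rangle_K .
$$

The map $\omega\mapsto1/(1+q_\omega)$ preserves order, and its values are bounded away from zero. Its iterates from $\omega=1$ decrease, and by dominated convergence their limit satisfies $\omega=1/(1+q)$ with $q=q_\omega$. Fix this $\omega$.

We first show that

$$
\int(1-\omega)\,d\rho_X\le2h(n,s).\tag{9}
$$

Let $T_n^\omega=\sum_{i\le n}\omega(x_i)K_{x_i}\otimes K_{x_i}\preceq T_n$ and $\hat q(x)=\langle K_x,(T^\omega_{n-1}+s)^{-1}K_x\rangle_K$. As in (5),

$$
h(n,s)\ge\frac1nE\operatorname{tr}T_n^\omega(T_n^\omega+s)^{-1}=\int E\frac{\omega\hat q}{1+\omega\hat q}\,d\rho_X .
$$

If $K_x\ne0$, then $1/\hat q(x)=\min\{\langle g,(T^\omega_{n-1}+s)g\rangle_K:g(x)=1\}$, so $E[1/\hat q(x)]\le1/q(x)$. By Jensen's inequality the last integrand is at least $\omega q/(1+\omega q)\ge(1-\omega)/2$. If $K_x=0$, then $\omega(x)=1$. This proves (9).

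Next put $\zeta_i=(n\omega(x_i))^{1/2}(nL_\omega+s)^{-1/2}K_{x_i}$. Then $\|\zeta_i\|_K^2\le n$, and $U=E\,\zeta_i\otimes\zeta_i=I-s(nL_\omega+s)^{-1}$. We claim that, with the stated probability,

$$
\frac1{\ell n}\sum_i\zeta_i\otimes\zeta_i\succeq U-\tfrac12I.\tag{10}
$$

In finite dimension the claim is trivial if $\|U\|\le1/2$ or $\ell<10$. Otherwise apply Lemma 3 to $\sum_i(U-\zeta_i\otimes\zeta_i)$, with $\mathcal V=\ell n^2U$ and $t=\ell n/2$, and use $\operatorname{tr}U\le n$. The general case follows by applying this to increasing finite-dimensional projections of the $\zeta_i$.

By (10), $n\int\omega g^2d\rho_X\le2\ell^{-1}\sum_ig(x_i)^2+2s\|g\|_K^2$ for all $g$. Combine this with (9) and the bound $\min\{g^2,4M^2\}\le\omega g^2+4M^2(1-\omega)$. ∎

We can now bound the error under mixing by i.i.d. quantities alone.

**Theorem 3.** *Suppose Assumption 1 holds and $|y|\le M$. For $m\ge2$ put*

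$$
\ell=\Big\lceil\Big(20+\frac2{\ln(1/\alpha)}\Big)\ln m\Big\rceil,\qquad n=\lfloor m/\ell^2\rfloor .
$$

*If $n\ge1$, then for every $\lambda>0$,*

$$
E\|\pi f_{S,\lambda}-f_\rho\|_\rho^2\le C\ell^3\big(D_n(\lambda)+h(n,n\lambda)+1/n\big),
$$

*where $C$ depends only on $M$ and $\mu$.*

**Proof.** Put $s=n\lambda$, $h=h(n,s)$ and $\xi_i=y_i-f_\rho(x_i)$. Note that $\ell^2n\le m\le2\ell^2n$ and $m\beta(\ell)\le\mu/m$.

Fix $f_0\in\mathcal H_K$ and let $\Psi=E\langle f_0,(T_n+s)^{-1}f_0\rangle_K$. For the dependent sample define

$$
T_S=\sum_{i\le m}K_{x_i}\otimes K_{x_i},\qquad\|g\|_S^2=\langle g,(T_S+m\lambda)g\rangle_K,\qquad\Psi_S=\langle f_0,(T_S+m\lambda)^{-1}f_0\rangle_K .
$$

The normal equation reads

$$
(T_S+m\lambda)(f_{S,\lambda}-f_0)=\sum_i\xi_iK_{x_i}+\sum_i(f_\rho-f_0)(x_i)K_{x_i}-m\lambda f_0 .
$$

With $\Xi=\max_g\{2\sum_i\xi_ig(x_i)-\|g\|_S^2\}$, it follows that

$$
\|f_{S,\lambda}-f_0\|_S^2\le3\Big(\Xi+\sum_i(f_\rho-f_0)(x_i)^2+m^2\lambda^2\Psi_S\Big).\tag{11}
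$$

To bound $\Xi$, split the first $\ell^2n$ indices into residue classes modulo $\ell^2$, and give each class the penalty $s\|g\|_K^2$. Maximizing separately over each class gives a quadratic form $\xi^{\mathsf T}H\xi\in[0,4M^2n]$. Under independence its mean is at most $M^2nh$. Each of the fewer than $\ell^2$ remaining indices contributes at most $4M^2$. Lemma 2 therefore gives

$$
E\,\Xi\le C\ell^2(nh+1).\tag{12}
$$

Now take the $\ell n$ indices $\ell,2\ell,\dots,\ell^2n$ and split them into $\ell$ groups of size $n$. Under independence, Markov's inequality shows that with probability at least $1-2^{-\ell}$ the operator $T$ of some group satisfies $\langle f_0,(T+s)^{-1}f_0\rangle_K\le2\Psi$. In that case $\Psi_S\le2\Psi$.

By Lemma 2, this bound and the conclusion of Lemma 4 for these indices both hold outside an event of probability at most

$$
2^{-\ell}+8ne^{-\ell/10}+\mu/m\le(9+\mu)/m .
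$$

On the exceptional event the error is at most $4M^2$. Outside it, we use $|\pi f-f_\rho|\le\min\{|f-f_0|,2M\}+|f_0-f_\rho|$ and (11) to get

$$
\|\pi f_{S,\lambda}-f_\rho\|_\rho^2\le2\|f_0-f_\rho\|_\rho^2+16M^2h+\frac{12}{\ell n}\Big(\Xi+\sum_i(f_\rho-f_0)(x_i)^2+2m^2\lambda^2\Psi\Big).
$$

Take expectations, use (12) and $m^2/(\ell n)\le4\ell^3n$, and minimize over $f_0$. ∎

**Remark 1.** Compared with (2), Theorem 3 has the leverage $h$ in place of the variance $V$. Capacity conditions bound $h$ directly. Theorems 1 and 2 let us bound it using only the i.i.d. learning rate.

**Theorem 4.** *Suppose Assumption 2 holds and $(K,\rho)$ has i.i.d. exponent $a\in(2/3,1]$. Given $\mu$ and $\alpha$, there are deterministic parameters $\lambda(m)$ and a constant $C$ such that every stationary sequence with marginal $\rho$ satisfying Assumption 1 obeys*

$$
E\|\pi f_{S,\lambda(m)}-f_\rho\|_\rho^2\le C\,m^{-(3a-1)/(1+a)}(\ln m)^5,\qquad m\ge2 .
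$$

**Proof.** We may assume that $m$ is large. Take $n$ as in Theorem 3 and put $\delta=n^{-\varphi}$. It suffices to find $\lambda$ with $D_n(\lambda)+h(n,n\lambda)\le C\delta$. If $f_\rho=0$, any sufficiently large $\lambda$ will do, so assume $f_\rho\ne0$.

By (2) and Proposition 1(i), there are parameters $\lambda_k$ and a constant $C_0$ such that

$$
B(k,k\lambda_k),\quad V(k,k\lambda_k),\quad A(\lambda_k)\ \le\ C_0k^{-a}\qquad(k\ge1).
$$

In particular $\inf A=0$. Choose $\lambda_*$ with $A(\lambda_*)=2C_0\delta^{2-a}$, and put $\lambda=\max\{\lambda_*,\lambda_n\}$.

We first bound $D_n(\lambda)$. If $\lambda=\lambda_n$, Proposition 1(ii) gives $D_n(\lambda)\le4C_0n^{-a}\le C\delta$. If $\lambda=\lambda_*$, apply Proposition 1(iii) with $k=\lceil1/\delta\rceil\le n$ and $t=k\lambda_k$. This gives

$$
D_n(\lambda)\le C\delta^{a-1}\delta^{2-a}+C(\delta^{2-a}\delta^a)^{1/2}\le C\delta .
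$$

We now bound the leverage. Put $N=\delta n^2$, so that (3) holds with $Q=n$. For $k\ge N$ we have $A(\lambda_k)\le C_0\delta^{2-a}<A(\lambda_*)$, and hence $\lambda_k<\lambda_*$. Since $A(\lambda_*)/\lambda_*^2\le A(\lambda_k)/\lambda_k^2$, it follows that

$$
\lambda_k\le\tau k^{-a/2}\quad(k\ge N),\qquad\text{where }\tau=\lambda\delta^{a/2-1}.
$$

By monotonicity, $V(k,\tau k^{1-a/2})\le C_0k^{-a}$ for all $k\ge N$. As $3a/2>1$, Theorem 1 applies with $b=a/2$. Thus

$$
h(k,t)\le CN^{-a}\qquad\text{for }k=\lceil N\rceil,\quad t=\tau k^{1-a/2}.
$$

Also $V(n,n\lambda)\le C_0n^{-a}$, because $\lambda\ge\lambda_n$. Theorem 2 now gives

$$
h(n,n\lambda)\le C\Big[(N^{1-a}n^{-1-a})^{1/2}+N^{-a}+\delta^{a/2-1}N^{1-3a/2}n^{-1}\Big].
$$

By the equalities in (3), the first and third terms both equal $\delta$. The second is at most $\delta$. ∎

The exponent is preserved if the i.i.d. rate also controls $D(\lambda)$, the regularization error used by Zou et al. (2011).

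**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $1/2<a\le1$. Suppose there are parameters $\lambda_k$ with $E\|f_{S,\lambda_k}-f_\rho\|_\rho^2+D(\lambda_k)\le C_0k^{-a}$ for $S\sim\rho^k$ and all $k$. Then for suitable $\lambda(m)$ the mixing sample satisfies*

$$
E\|\pi f_{S,\lambda(m)}-f_\rho\|_\rho^2=O(m^{-a}(\ln m)^5).
$$

**Proof.** As before, assume that $f_\rho\ne0$ and $m$ is large. Choose $\lambda$ with $D(\lambda)=2C_0n^{-a}$. The monotonicity properties of $D$ give $\lambda_k\le\lambda(n/k)^a$ for $k\ge n$. By (2) and Theorem 1 with $b=a$, we get $h(n,n\lambda)\le Cn^{-a}$. Apply Theorem 3. ∎

## 5. Lower bounds for Markov chain samples

In this section $y=f_\rho(x)+\xi$, where $0\le f_\rho\le1$ and $\xi$ is a fair sign independent of $x$. Assumption 2 holds with $M=2$ and $\sigma=1$.

**Definition 5.** For $0<\vartheta<1$, the *$\vartheta$-chain* has outputs $y_i=f_\rho(x_i)+\xi_i$, with a fresh fair sign $\xi_i$ at each step. If $\xi_i=1$, then with probability $\vartheta$ the input is repeated: $x_{i+1}=x_i$. In all other cases $x_{i+1}$ is drawn afresh from $\rho_X$.

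The decision to repeat is independent of $x_i$, so $\rho$ is invariant, and we start the chain from $\rho$. Every transition law dominates $(1-\vartheta)\rho$. Hence the chain is uniformly ergodic and $\beta(k)\le\vartheta^k$. Taking $\vartheta=\alpha\min\{1,\mu\}$ meets Assumption 1 for any prescribed $\mu$ and $\alpha$.

Our problems consist of finite *blocks*, with $K=0$ between different blocks. Problem (1) then splits over the blocks, which share the parameter $s=\lambda\times(\text{sample size})$. The *error on a block* is the integral of $(f_{S,\lambda}-f_\rho)^2$ over it. For a binomial variable $Z$ we will use

$$
E(1+Z)^{-1}\le1/EZ,\qquad E(1+Z)^{-2}\le2/(EZ)^2.\tag{13}
$$

A *noise block* consists of cells $c=1,\dots,d$ with masses $p_c$ and total mass $p$. On it, $f_\rho=0$ and $K(c,c')=t(1+\mathbf 1\{c=c'\})$. Put $\eta=s/t$. Let $n_c$ be the number of observations at $c$ and $\bar y_c$ their mean output, with $\bar y_c=0$ if $n_c=0$.

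On this block the estimator is $f(c)=b_0+b_c$, where the coefficients minimize

$$
\sum_cn_c(\bar y_c-b_0-b_c)^2+\eta\Big(b_0^2+\sum_cb_c^2\Big).
$$

Therefore

$$
f(c)=(1-\omega_c)b_0+\omega_c\bar y_c,\qquad b_0=\frac{\sum_c\omega_c\bar y_c}{1+\sum_c\omega_c},\qquad\omega_c=\frac{n_c}{n_c+\eta}.\tag{14}
$$

**Lemma 5.** *Put $\bar\eta=\max\{\eta,1\}$. For $n$ i.i.d. observations, the expected error on a noise block is at most each of*

$$
p,\qquad C\Big(\sum_c\min\Big\{\frac{np_c^2}{\bar\eta^2},\frac1n\Big\}+\frac1n+\frac{p_{\max}}{\bar\eta}\Big),\qquad\frac{2p}{np_{\min}}+de^{-np_{\min}/8},
$$

*where $C$ is an absolute constant.*

**Proof.** Given the inputs, the means $\bar y_c$ of the visited cells are independent and centered, with variances $1/n_c$. By (14), $f(c)$ combines them with nonnegative weights of total at most one. This gives the first bound. With $\operatorname{Prob}\{n_c<np_c/2\}\le e^{-np_c/8}$, it also gives the third.

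For the second bound, use $f(c)^2\le2b_0^2+2\omega_c^2\bar y_c^2$. By (13),

$$
E\,\omega_c^2\bar y_c^2=E\frac{n_c}{(n_c+\eta)^2}\le\min\Big\{\frac{np_c}{\bar\eta^2},\frac2{np_c}\Big\}.
$$

Let $n'=\sum_cn_c$. If $n'=0$, then $b_0=0$. Otherwise, $\omega_c/n_c\le1/\bar\eta$ on visited cells, and the Cauchy–Schwarz inequality gives

$$
E[b_0^2\mid\text{inputs}]\le\frac1{\bar\eta\sum_c\omega_c}\le\frac{\eta n'+\sum_cn_c^2}{\bar\eta\,n'^2}.
$$

Since $E[\sum_cn_c^2\mid n']\le n'+n'^2p_{\max}/p$, we obtain $pEb_0^2\le4/n+p_{\max}/\bar\eta$. ∎

A *stage* consists of a noise block and a *signal block*. It has a kernel scale $\kappa>0$ and a critical sample size $m$. We write $\gamma=s/\kappa$ and use two types of stage.

**Type I, for $2/3<a<1$.** Take $Q$ large and $\delta,N$ as in (3). Put

$$
W=\delta^a,\qquad p_0=\frac{2\ln Q}{Q}\le\delta,\qquad\Lambda=\sqrt{W/p_0}\ge1,\qquad m=\lfloor Q/(\ln Q)^2\rfloor .
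$$

The signal block has three points and kernel $\kappa\,\Phi(x)\cdot\Phi(x')$, as follows.

| point | mass | $\Phi$ | $f_\rho$ |
|---|---|---|---|
| heavy | $W$ | $(1,0)$ | $1$ |
| test | $\delta$ | $(0,1)$ | $1$ |
| rare | $p_0$ | $\Lambda(1,-1)$ | $0$ |

The noise block has $d=\lceil N^{1-a}\rceil$ cells of mass $\delta/d$, and $t=\kappa Q\delta$.

**Type II, for $a=2/3$.** Take $\delta$ small and any integer $m\ge2$, and put $W=\delta$. The signal block is a single test point of mass $\delta$, with $f_\rho=1$ and kernel $\kappa$. The noise block has $p_c=\delta/(mc)$ and $t=\kappa m$, where $d$ is the largest integer with $\sum_{c\le d}1/c\le m$.

In both types $\delta/2\le p\le\delta$, and the stage has mass at most $4W$. Its error depends on $s$ and $\kappa$ only through $\gamma$.

**Lemma 6.** *For $n$ i.i.d. observations, the expected error on a stage is:*

*(i) at most $CW$ for every $\gamma$;*

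*(ii) at most $Cn^{-a}$ for some $\gamma=\gamma(n)\in(0,n]$;*

*(iii) at most $C'/n$ for every $\gamma\le1$.*

*Here $C$ depends only on $a$. The constant $C'$ may depend on the stage, but not on $\kappa$.*

**Proof.** For the noise block, (i) and (iii) follow from Lemma 5. It remains to treat the signal blocks and to prove (ii).

*Type I.* On the signal block, $f_\rho=\theta^*\cdot\Phi$ with $\theta^*=(1,1)$. The estimator is $\hat\theta\cdot\Phi$, and its error is at most $3W|\hat\theta-\theta^*|^2$.

Let $k_1,k_2,k_3$ count the observations at the heavy, test and rare points. Let $G$ be the sum of $\Phi\Phi^{\mathsf T}$ over these observations. For any two of the vectors $(1,0),(0,1),(1,-1)$, the sum of their outer products is at least $I/3$. So every nonzero eigenvalue of $G$ is at least $1/3$, and the smallest eigenvalue $\chi$ satisfies

$$
3\chi\ge\min\{k_1,\max\{k_2,\Lambda^2k_3\}\}.
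$$

Given the inputs, the mean of $|\hat\theta-\theta^*|^2$ is

$$
\operatorname{tr}G(G+\gamma)^{-2}+\gamma^2|(G+\gamma)^{-1}\theta^*|^2\le\frac C{1+\chi}+C\min\Big\{1,\frac{\gamma^2}{(1+\chi)^2}\Big\}.
$$

By (13), $E(1+\chi)^{-1}\le C/(n\delta)$. Separating the cases $k_3\ge1$ and $k_3=0$ gives

$$
E(1+\chi)^{-2}\le C(nW)^{-2}+Ce^{-np_0}(n\delta)^{-2}.
$$

The expected signal error is therefore at most

$$
C\min\Big\{W,\ \frac W{n\delta}+\frac{\gamma^2}{n^2W}\Big(1+e^{-np_0}\frac{W^2}{\delta^2}\Big)\Big\}.\tag{15}
$$

This proves (i) and (iii).

For (ii), take $\gamma(n)=\delta$ if $n<Q$, and $\gamma(n)=n^{1-a/2}\sqrt W$ if $n\ge Q$. We have $\min\{W,W/(n\delta)\}\le n^{-a}$, and $e^{-np_0}\le Q^{-2}\le\delta^2$ when $n\ge Q$. Hence (15) is at most $Cn^{-a}$.

For the noise block with $n\le N$, use the second bound of Lemma 5. By (3), $p_{\max}\le\delta N^{a-1}\le n^{-a}$, and

$$
\frac{n\delta^2}{d\bar\eta^2}\le
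\begin{cases}nQ^{-1-a}\le n^{-a},&n<Q,\\[2pt]
\delta^{2-a}Q^{1-a}n^{a-1}=(n/N)^{2a-1}n^{-a}\le n^{-a},&Q\le n\le N.\end{cases}
$$

For $n>N$, use the third bound. Here $d\le2n^{1-a}$ and $n\delta/d\ge n^{a-\varphi}/2$. Since $a>\varphi$, this bound is also at most $Cn^{-a}$.

*Type II.* By (13), the expected signal error is at most $C\min\{\delta,\ 1/n+\gamma^2/(n^2\delta)\}$. Take $\gamma(n)=n^{2/3}\sqrt\delta$, so that $\eta=\gamma(n)/m$. Comparison with an integral gives

$$
\sum_c\min\Big\{\frac{np_c^2}{\eta^2},\frac1n\Big\}+\frac{p_{\max}}\eta\le\frac{3\delta}{m\eta}\le3n^{-2/3}.
$$

Lemma 5 completes the proof. ∎

Under the $\vartheta$-chain, small values of $s$ fail on the noise block and large values fail on the signal block.

**Lemma 7.** *Suppose a problem contains a sequence of stages of one type, with $\delta\to0$ and $m\delta\to\infty$. Let $S$ consist of $m$ observations from the $\vartheta$-chain, where $m$ is the critical size of the stage. There is $c(\vartheta)>0$ such that, along the sequence,*

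$$
\operatorname{Prob}\Big\{\inf_{\lambda>0}\|\pi f_{S,\lambda}-f_\rho\|_\rho^2\ge c(\vartheta)\delta\Big\}\to1 .
$$

**Proof.** In both types $mp_{\max}\to0$ and $m\delta\kappa/t\to0$. For Type II both quantities equal $\delta$. For Type I they are at most $Q^{\varphi-a}$ and $(\ln Q)^{-2}$ respectively, and moreover $mp_0\to0$.

*The range $\eta\ge1$.* Here $\gamma\ge t/\kappa$. With probability tending to one, the rare point, if there is one, is not observed. The estimate at the test point is then at most $2k\kappa/t$, where $k$ counts the visits to that point. Since $Ek=m\delta$, this bound tends to zero in probability. So with probability tending to one, the error is at least $\delta/4$ for all $\eta\ge1$.

*The range $\eta\le1$.* Cut the chain into *runs*, each beginning with a fresh input. The runs are i.i.d. The location of a run has law $\rho_X$ and is independent of its length $J$ and its noise sum $U$.

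The length $J$ is geometric with mean $1/(1-\vartheta/2)$. Given $J$, the first $J-1$ signs equal $1$, and the last has mean $-(\vartheta/2)/(1-\vartheta/2)=1-EJ$. Thus $E[U\mid J]=J-EJ$, and

$$
E\frac U{J+\eta}=\operatorname{Cov}\Big(J,\frac1{J+\eta}\Big)\le-4c_0\qquad(0\le\eta\le1)\tag{16}
$$

for some $c_0=c_0(\vartheta)>0$. Indeed, the covariance is strictly negative and continuous in $\eta$.

Let $R$ count the runs that start in the noise block by time $m$. Then $ER\le mp$. Since $EJ\le2$, at least $m/3$ runs start by time $m$ with probability tending to one. As $mp\to\infty$, it follows that $\operatorname{Prob}\{R\ge mp/4\}\to1$.

The pairs $(J_i,U_i)$ of the successive runs in the noise block are i.i.d., and their law does not depend on the stage. The functions $\eta\mapsto U_i/(J_i+\eta)$ are bounded by one and $1$-Lipschitz, so the strong law of large numbers holds uniformly on $[0,1]$. By (16), with probability tending to one,

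$$
\sum_{i\le R}\frac{U_i}{J_i+\eta}\le-3c_0R\qquad\text{for all }\eta\in[0,1].
$$

A cell visited by a single complete run has $\omega_c\bar y_c=U_i/(J_i+\eta)$. Among the first $m$ runs, the expected number of pairs sharing a noise cell is at most $m^2p\,p_{\max}=o(mp)$. At most one run is unfinished at time $m$. All terms involved are bounded by one. Hence, with probability tending to one,

$$
\sum_c\omega_c\bar y_c\le-2c_0R\qquad\text{for all }\eta\le1 .
$$

Since $1+\sum_c\omega_c\le2R$, formula (14) gives $-1\le b_0\le-c_0$.

The visited cells have mass at most $Rp_{\max}$, which is $o(p)$ in probability. On every other cell the estimate equals $b_0$, while $f_\rho=0$. So with probability tending to one, the error is at least $c_0^2\delta/4$ for all $\eta\le1$. ∎

We now assemble the stages into one problem.

**Theorem 5.** *Suppose that either*

*(i) $2/3<a<1$ and $\varepsilon_m=m^{-(3a-1)/(1+a)}(\ln m)^{-2}$, or*

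*(ii) $a=2/3$ and $(\varepsilon_m)$ is any positive sequence tending to zero.*

*Then there are a compact set $X\subset[0,1]$, a Mercer kernel $K$, a distribution $\rho$ satisfying Assumption 2, and sample sizes $m_j\to\infty$ with the following properties. The problem $(K,\rho)$ has i.i.d. exponent $a$. For every $\vartheta\in(0,1)$, a sample $S$ of size $m_j$ from the $\vartheta$-chain satisfies*

$$
\operatorname{Prob}\Big\{\inf_{\lambda>0}\|\pi f_{S,\lambda}-f_\rho\|_\rho^2\ge\varepsilon_{m_j}\Big\}\to1\qquad(j\to\infty).
$$

*The same lower bound holds without the projection.*

**Proof.** Use stages of Type I in case (i) and of Type II in case (ii). For stage $j$, put $\nu_j=W_j^{-1/a}$ and let $C_j'$ be the constant of Lemma 6(iii). Choose the stages successively so that

$$
W_1\le\tfrac18,\qquad W_{j+1}\le W_j/2,\qquad\nu_{j+1}^{1-a}\ge C_1'+\dots+C_j'.
$$

In case (ii), after choosing $\delta_j$, take $m_j$ so large that $m_j\delta_j\ge j$ and $\varepsilon_{m_j}\le\delta_j/j$.

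Next choose the scales $\kappa_j$ so that $|K|\le1/j$ on stage $j$, and $\kappa_j\le\kappa_{j-1}/\nu_{j+1}$ for $j\ge2$. Place the points of the stages, in order, at $1,\frac12,\frac13,\dots$. Put the remaining mass at $0$, with $K(0,\cdot)=0$ and $f_\rho(0)=0$. Then $X$ is compact, and $K$ is continuous and positive semidefinite.

Consider $n$ i.i.d. observations with $\nu_j\le n<\nu_{j+1}$, and take $s=\kappa_j\gamma_j(n)$. Then $s\le\kappa_i$ for all $i<j$. By Lemma 6:

- the earlier stages contribute at most $\nu_j^{1-a}/n\le n^{-a}$;
- stage $j$ contributes at most $Cn^{-a}$;
- the later stages contribute at most $2CW_{j+1}\le2Cn^{-a}$.

Thus $(K,\rho)$ has i.i.d. exponent $a$.

In case (i), $\delta_j\sim m_j^{-\varphi}(\ln m_j)^{-2\varphi}$ with $\varphi<1$. So in both cases $m_j\delta_j\to\infty$ and $\varepsilon_{m_j}=o(\delta_j)$. Lemma 7 gives the lower bound. Removing the projection cannot decrease the error. ∎

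**Remark 2.** The infimum in Theorem 5 is inside the probability, so the bound applies to every data-driven choice of $\lambda$. Part (ii) also covers every $a<2/3$, since exponent $2/3$ implies all smaller exponents.

**Remark 3.** The loss is due to the algorithm and not to a lack of information in the data. By Lemma 2, applying the projected algorithm to every $\ell$-th observation gives the rate $O((\ln m/m)^a)$. On the problems of Theorem 5, discarding most of the sample can therefore improve the learning exponent.

## 6. Conclusions

We have determined, up to logarithmic factors, what an i.i.d. learning rate of least squares Tikhonov regularization guarantees under geometric $\beta$-mixing. For bounded outputs with conditional variance bounded below, an exponent $a\in(2/3,1]$ guarantees the exponent $(3a-1)/(1+a)$ for the retuned and projected estimator. This is optimal for $a<1$. An exponent $a\le2/3$ guarantees no rate, even for uniformly ergodic Markov chains with arbitrarily small mixing coefficients.

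The parameter in our upper bound depends on $\rho$, and our lower bounds use specially constructed kernels and a subsequence of sample sizes. We have not determined the best logarithmic factors, whether such a gap occurs for a prescribed classical kernel, or the corresponding thresholds for other losses and penalties.
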